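# Robust Satisficing at the Rate of Regression: Minimax Lenient Regret Under $\ell_q$ Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust satisficing Gaussian process (GP) bandits, an adversary moves each action within a ball, and the learner pays for every shortfall below a threshold. The *critical radius* is the radius of the largest ball on which the threshold is met. We ask how much a positive critical radius speeds up learning, and answer this for Matérn-$\nu$ kernels in dimension $m$. If the attack budget stays a fixed amount below the critical radius, the minimax lenient regret is $\tilde\Theta(T^{(2\nu+3m)/(4\nu+4m)})$. This is $T$ times the error of passive regression, and its exponent is below $3/4$ in every dimension. If the budget may reach the critical radius and $\nu>1$, a second exponent appears, which depends on the shape of the attack ball. We determine it for every $\ell_q$ norm. For rough kernels, $\ell_\infty$ attacks can be polynomially more harmful than Euclidean ones. All these rates are polynomially better than the optimal rate for maximizing the function without any attack.

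## 1 Introduction

GP bandits model sequential decisions about an unknown function $f$ that is observed with noise. In control or drug dosing, the input that is applied can differ from the one that was chosen. The aim is also often to keep the outcome above a level $\tau$, which Simon [1955] called satisficing.

Saday, Yıldırım and Tekin [2025] combine these two features. An adversary perturbs each action within an unknown budget, and the learner sees the perturbed point. Their RS-2 objective seeks the largest ball on which $f\ge\tau$, whose radius is the critical radius $\epsilon_\tau$. If the budget is at most $\epsilon_\tau$, their algorithm AdveRS-2 has lenient regret $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. For Matérn kernels this bound is vacuous when $m\ge2\nu$.

The size of $\epsilon_\tau$ does not enter that bound, although it should matter. Without attacks, a fixed grid hits any large ball, and the regret is $O(\sqrt T)$. With attacks, the learner must avoid every action whose ball contains a small dip below $\tau$, and the adversary chooses where to sample. We therefore ask: **what is the minimax lenient regret when the critical radius is bounded away from zero?**

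Table 1 gives the answer in terms of
$$\alpha_{\rm reg}=\frac{2\nu+3m}{4\nu+4m},\qquad \alpha(a)=\frac{a+m-1}{2a+m-1}.$$

| Result | Exponent of $T$ | $m=5,\ \nu=3/2$ |
|---|---|---|
| AdveRS-2 upper bound | $(2\nu+3m)/(4\nu+2m)$ | 1.125 |
| Minimax rate of ordinary optimization | $(\nu+m)/(2\nu+m)$ | 0.813 |
| Budget up to $\epsilon_\tau$, $\ell_1$ or $\ell_\infty$ attack, $\nu>1$ | $\max\{\alpha_{\rm reg},\alpha(\nu)\}$ | 0.786 |
| Budget up to $\epsilon_\tau$, $\ell_2$ attack, $\nu>1$ | $\max\{\alpha_{\rm reg},\alpha(\max\{\nu,2\})\}$ | 0.750 |
| Budget a fixed amount below $\epsilon_\tau$, $\nu>0$ | $\alpha_{\rm reg}$ | 0.692 |

*Table 1: The last three rows are new, and each is tight up to logarithmic factors.*

**Related Works.** Bogunovic et al. [2018] introduced GP optimization under input perturbations. For returning a robust maximizer, the lower bound of Cai and Scarlett [2021] and the upper bound of Ma et al. [2026] give the rate of ordinary optimization [Scarlett et al., 2017], even for a fixed radius. In that model the learner controls the samples. Kinnunen et al. [2026] search for the largest satisficing ball, without regret bounds. Lenient and satisficing regret without attacks are studied by Merlis and Mannor [2021], Cai et al. [2021] and Feng et al. [2024]. Ito et al. [2026] bound a signed maximin regret in finite and bilinear games. There, good rounds offset bad ones, which lenient regret does not allow.

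Our tests combine betting [Ramdas et al., 2023] with the restart rule of Page [1954]. Sandoval et al. [2026] study multi-armed testing by betting. Foster and Rakhlin [2020] reduce contextual bandits to online regression, with a bound that multiplies the regression error by the number of actions. In our problem the two are added. A growing GP regularizer was used by Whitehouse et al. [2023], and local polynomial confidence bounds by Lee et al. [2022]. Our first lower bound uses moment matching from nonparametric estimation and testing [Lepski et al., 1999; Juditsky and Nemirovski, 2002]. Other borrowed tools are credited where they are used.

**Contributions.** We give three algorithms that discard an action once the data refute its safety. The first works for every kernel and every distance. It replaces $\gamma_T\sqrt T$ by $\sqrt{T(\gamma_T+\log T)}$ when the budget stays a fixed amount below the critical radius, and it attains $T^{\alpha_{\rm reg}}$ for Matérn kernels. The other two handle budgets up to the critical radius. One exploits the smoothness of the attack ball, and the other exploits the smoothness of $f$. Two lower bounds show that the resulting exponents are optimal.

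## 2 Problem Formulation

Let $(\mathcal X,d)$ be a compact pseudometric space, with closed balls $\mathcal B(x,r)\subset\mathcal X$. The function $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$. We assume $k(x,x)\le1$ and $\|f\|_{\mathcal H}\le B$, so $|f|\le B$.

In round $t\le T$, the learner chooses $\tilde x_t$ and the adversary chooses $x_t\in\mathcal B(\tilde x_t,\epsilon)$. The learner then observes $x_t$ and $y_t=f(x_t)+\eta_t$. The noise $\eta_t$ is $R$-subGaussian conditionally on everything that precedes it.

The budget $\epsilon$ is unknown. Time-varying budgets are covered by taking their maximum. The adversary may use $f$, the whole history and $\tilde x_t$. By conditioning on its private randomness, we take it to be deterministic.

In the **Matérn setting**, $\mathcal X=[0,1]^m$, $k$ is a Matérn-$\nu$ kernel, and $d$ is induced by $\|\cdot\|=\|\cdot\|_q$ for some $q\in[1,\infty]$. We write $|\cdot|$ for the Euclidean norm and set
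$$s=\nu+\frac m2,\qquad q_*=\begin{cases}\min\{q,2\},&q<\infty,\\ 1,&q=\infty.\end{cases}$$
Balls of the Matérn kernel metric are Euclidean balls, so $q=2$ covers the metric analyzed by Saday et al. [2025].

### 2.1 The Critical Radius

The critical radius is
$$\epsilon_\tau=\sup\{r\le\operatorname{diam}\mathcal X:\ f\ge\tau\text{ on }\mathcal B(x,r)\text{ for some }x\}.$$
In the Matérn setting the supremum is attained. Fix $\rho\in(0,1/8]$.

**Assumption 2.1 (critical budget).** $\max\{\epsilon,\rho\}\le\epsilon_\tau$.

**Assumption 2.2 (subcritical budget).** $f\ge\tau$ on $\mathcal B(x^\star,\epsilon+\rho)$ for some $x^\star$.

The first is the assumption of AdveRS-2, together with $\epsilon_\tau\ge\rho$. Either assumption implies $\tau\le B$. Constants $c,C>0$ may depend on $m,k,q,B,R,\rho$, and $\tilde O$ also hides powers of $\log T$.

### 2.2 GP Regression

Let $\mu_t$ and $\sigma_t^2$ be the GP posterior mean and variance given $(x_i,y_i)_{i\le t}$, computed with likelihood variance $\lambda\ge1$. Let $\gamma_T(\lambda)$ be the maximum of $\frac12\log\det(I+K_T/\lambda)$ over kernel matrices $K_T$ of $T$ points. Define
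$$e_t=|f(x_t)-\mu_{t-1}(x_t)|,\qquad \mathrm{Err}=\sum_{t\le T}e_t^2,\qquad \Gamma_T=2\lambda B^2+4R^2\gamma_T(\lambda).$$

**Lemma 2.3.** For every learner and adversary, $\mathbb E\,\mathrm{Err}\le\Gamma_T$. In the Matérn setting, $\lambda=T^{m/(2\nu+2m)}$ gives $\sqrt{T\Gamma_T}\le CT^{\alpha_{\rm reg}}$.

We use this $\lambda$ throughout the Matérn setting.

### 2.3 Regret Measures

The lenient regret is
$$R^l_T=\sum_{t\le T}(\tau-f(x_t))^+ .$$
It dominates the robust satisficing regrets of Saday et al. [2025], so our upper bounds also hold for those.

In the Matérn setting, $\mathfrak R_T^{\rm crit}$ and $\mathfrak R_T^{\rm sub}$ denote the minimax values of $\mathbb E R_T^l$ under Assumptions 2.1 and 2.2, with $\tau=0$ and $\mathcal N(0,R^2)$ noise. The upper bounds hold for every threshold and all subGaussian noise.

## 3 Algorithms and Theoretical Results

**Sequential Tests.** A confidence band must be valid at every point, whereas the following tests need $\mu_{t-1}$ to be accurate only on average. After seeing $x_t$, the learner forms the predicted shortfall
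$$b_t=\min\{2B,(\tau-\mu_{t-1}(x_t))^+\}.$$
Clipping is a contraction, so
$$|b_t-(\tau-f(x_t))^+|\le e_t.\tag{1}$$

A *test* is a sequence of weights $a_t\in[0,1]$, each fixed before $y_t$ is seen. Its score starts at $Z_0=0$ and evolves as
$$Z_t=\Big(Z_{t-1}+a_t\big[b_t(\tau-y_t)-b_t^2/8\big]\Big)^+ .$$
When $K$ tests are run, a test *rejects* at the first round with $Z_t>\Lambda:=4R^2\log(2KT^2)$. Put $\Lambda'=8\Lambda+4B^2$.

**Lemma 3.1.** On an event $\mathcal E$ of probability at least $1-1/T$, every test has the following properties.

(a) If $f(x_t)\ge\tau$ whenever $a_t>0$, the test never rejects.

(b) If the test has not rejected before round $v$, then for every $u\le v$,
$$\sum_{t=u}^va_tb_t^2\le\Lambda'+2\sum_{t=u}^va_te_t^2 .$$

**Algorithm for subcritical budgets.** Take any $c_1\in\mathcal X$, and let $c_{j+1}$ be a point farthest from $\{c_1,\dots,c_j\}$. The algorithm runs $K=T$ tests and needs none of $\epsilon$, $\epsilon_\tau$ and $\rho$.

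> **Algorithm 1 (STAY).** Start with $j=1$. In each round:
> 1. Play $c_j$.
> 2. Give weight $1$ to test $j$ and weight $0$ to the others.
> 3. If test $j$ rejects, increase $j$ by one.

**Regret analysis of STAY.**

**Theorem 3.2.** Let $N_\rho$ be the largest size of a subset of $\mathcal X$ whose pairwise distances exceed $\rho$. Under Assumption 2.2, for every kernel and every $\lambda\ge1$, STAY satisfies
$$\mathbb E R_T^l\le\sqrt{TN_\rho\Lambda'}+3\sqrt{T\Gamma_T}+2B .$$
In the Matérn setting this is $O(T^{\alpha_{\rm reg}})$ for every $\nu>0$.

An arbitrarily small fixed budget already forces this exponent.

**Proposition 3.3.** In the Matérn setting, fix $\epsilon\in(0,1/8]$, $\tau=0$ and Gaussian noise. For every learner and all large $T$, some instance satisfying Assumption 2.2 has
$$\mathbb E R_T^l\ge c_\epsilon T^{\alpha_{\rm reg}}/\log^2T.$$
The adversary uses neither $f$ nor the rewards.

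**Algorithms for critical budgets.** Now consider the Matérn setting with $\nu>1$. Then $f$ is $L$-Lipschitz for a known $L\le CB$. For a mesh $\omega\in(0,1]$, let $\mathcal C\subset\mathcal X$ be an $\omega$-net of size at most $C\omega^{-m}$. The next two algorithms form $b_t$ and the tests with the lowered threshold $\tau'=\tau-2L\omega$.

Let $c^\star\in\mathcal C$ be within $\omega$ of the center of a largest ball on which $f\geq\tau$. By convexity of $\mathcal X$, every point of $\mathcal B(c^\star,\epsilon_\tau+\omega)$ is within $2\omega$ of that ball. Hence
$$f\ge\tau'\quad\text{on }\mathcal B(c^\star,\epsilon_\tau+\omega).\tag{2}$$

Refuting the points of $\mathcal C$ one at a time would be too slow. SHARE instead uses each sample against all actions whose balls contain it. It scales down the weights when there are many such actions, so that one forecast error is not counted too often.

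> **Algorithm 2 (SHARE).** Set $\omega=T^{-q_*/(2q_*+m-1)}$ and $N=\omega^{-(m-1)/q_*}$. Keep one test for each $c\in\mathcal C$. In round $t$:
> 1. Draw $\tilde x_t$ uniformly from the set $A_t$ of points whose tests have not rejected.
> 2. On seeing $x_t$, set $r_t=\max\{\rho,d(\tilde x_t,x_t)\}$, $D_t=A_t\cap\mathcal B(x_t,r_t+\omega)$ and $p_t=|D_t|/|A_t|$.
> 3. Give weight $\min\{1,1/(Np_t)\}$ to the test of each $c\in D_t$, and weight $0$ to the others.

**Theorem 3.4.** In the Matérn setting with $\nu>1$, under Assumption 2.1, SHARE satisfies
$$\mathbb E R_T^l=\tilde O\big(T^{\alpha_{\rm reg}}+T^{\alpha(q_*)}\big).$$

When $\nu>q_*$, it is better to use the smoothness of $f$. Let $h\ge1/T$ be a power of $1/2$, and call the dyadic cubes of side $h$ *cells*. Cube boundaries are assigned so that the dyadic partitions of $\mathcal X$ are nested.

**Lemma 3.5.** One can compute functions $\mathrm{ucb}_t$ and $w_t$ from the first $t-1$ samples such that the following holds with probability at least $1-1/T$. For all $t$, $f\le\mathrm{ucb}_t\le f+w_t$ on $\mathcal X$. Each cell $S$, receiving $n_S$ samples in total, satisfies
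$$\sum_{t:\,x_t\in S}w_t(x_t)^2\le C(1+n_Sh^{2\nu})\log^2T .$$

Using these bounds in all $h^{-m}$ cells would give the rate of ordinary optimization. BALANCE pays for them only along one boundary layer, and uses tests on larger cubes elsewhere. The *charge* of a cell $S$ at round $t$ is $\sum_{i<t:\,\tilde x_i\in S}b_i$.

> **Algorithm 3 (BALANCE).** Set $h\asymp T^{-1/(2\nu+m-1)}$, $\omega=h^\nu$ and $A_0=\mathcal C$. For each dyadic cube $Q$ of side at least $h$, keep a test with $a_t=\mathbf 1\{x_t\in Q\}$. In round $t$:
> 1. Set $r_t=\omega+\max\{\rho,\max_{i<t}d(\tilde x_i,x_i)\}$.
> 2. Let $A_t$ consist of those $c\in A_{t-1}$ for which $\mathcal B(c,r_t)$ contains no rejected cube and no point with $\mathrm{ucb}_t<\tau'$.
> 3. Among the cells that meet $A_t$, choose one of least charge, and play a point of $A_t$ in it.

**Theorem 3.6.** In the Matérn setting with $\nu>1$, under Assumption 2.1, BALANCE satisfies
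$$\mathbb E R_T^l=\tilde O\big(T^{\alpha_{\rm reg}}+T^{\alpha(\nu)}\big).$$

Both algorithms play arbitrarily if $A_t$ becomes empty. The better of their two exponents cannot be improved.

**Proposition 3.7.** In the Matérn setting with $m\ge2$, for all large $T$,
$$\mathfrak R_T^{\rm crit}\ge cT^{\alpha(\max\{\nu,q_*\})}.$$

## 4 Unifying the Bounds

**Theorem 4.1.** In the Matérn setting, for every $m\ge1$ and $q\in[1,\infty]$,
$$\mathfrak R_T^{\rm sub}=\tilde\Theta\Big(T^{\frac{2\nu+3m}{4\nu+4m}}\Big)\qquad(\nu>0),$$
$$\mathfrak R_T^{\rm crit}=\tilde\Theta\Big(T^{\frac{2\nu+3m}{4\nu+4m}}+T^{\frac{\bar\nu+m-1}{2\bar\nu+m-1}}\Big),\quad\bar\nu=\max\{\nu,q_*\}\qquad(\nu>1).$$

*Proof.* The first claim combines Theorem 3.2 and Proposition 3.3. For the second upper bound, run SHARE if $\nu\le q_*$ and BALANCE otherwise. The instances of Proposition 3.3 also satisfy Assumption 2.1, so the lower bound follows from Propositions 3.3 and 3.7. When $m=1$, the second term is $\sqrt T$ and the first term dominates it. ∎

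The first rate equals $T\cdot T^{-s/(2s+m)}$. Its second factor is the classical minimax $L_2$ error of regression over a Sobolev ball of order $s$.

The second term is the cost of letting the budget reach the critical radius. For $\nu\ge2$, this cost is polynomial exactly when $\nu<\binom m2$.

For $1<\nu<2$, the attack norm matters through $q_*$, the power type of its modulus of smoothness. A ball with a corner can touch a hyperplane through a narrower opening than a round ball, so the learner has more openings to search. For these $\nu$ and every $m\ge3$, $\ell_1$ and $\ell_\infty$ attacks are polynomially more harmful than $\ell_2$ attacks.

## 5 Conclusion

A positive critical radius makes robust satisficing polynomially easier than optimization. Below that radius, its cost is that of regression. At that radius, there is also a search whose size depends on the attack ball.

Some questions remain. We do not determine the critical rate for $\nu\le1$, and our bounds match only up to logarithmic factors. The constants can be exponential in $m$, and we have not optimized their dependence on $\rho$. The lower bounds concern lenient regret only, and we have not evaluated the algorithms empirically.

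## A Table of Notations

| Notation | Description |
|---|---|
| $\tilde x_t,\ x_t$ | Chosen and perturbed action |
| $\epsilon,\ \epsilon_\tau,\ \rho$ | Budget, critical radius, and the margin in Assumptions 2.1 and 2.2 |
| $s,\ q_*$ | Sobolev order of the kernel, smoothness type of the norm |
| $b_t,\ e_t,\ \mathrm{Err}$ | Predicted shortfall, forecast error, $\sum_te_t^2$ |
| $\Lambda,\ \Lambda'$ | Test constants, both $O(\log T)$ in all three algorithms |
| $\mathcal C,\ \omega,\ \tau'$ | Net of actions, its mesh, lowered threshold |
| $A_t$ | Surviving points of $\mathcal C$ |

## B Auxiliary Results

**Sobolev facts.** In the Matérn setting, $\mathcal H=H^s(\mathcal X)$ with equivalent norms [Kanagawa et al., 2018]. For $\nu>1$ this space embeds in $C^1$.

For a cube $Q\subset\mathcal X$ of side $\ell$, there is a linear map $\Pi_Q$ into the polynomials of degree less than $s$ such that
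$$\sup_Q|g-\Pi_Qg|\le C\ell^\nu|g|_{H^s(Q)}.\tag{3}$$
This is the Bramble–Hilbert lemma for real orders [Dupont and Scott, 1980], followed by Sobolev embedding and scaling. Here $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. Over disjoint cubes, its squares sum to at most $C\|g\|_{\mathcal H}^2$.

**Lemma B.1.** Let $A\subset\mathcal X$ be finite and nonempty, $r\in[\rho/4,m+1]$ and $0<\delta\le2m$. Then $\{x\in\mathbb R^m:|d(x,A)-r|\le\delta\}$ has volume at most $C\delta$.

*Proof.* The argument goes back to Kneser [1951]. Assign each $x$ to its nearest element $c\in A$, breaking ties by a fixed order. Moving $x$ toward $c$ reduces its distance to $c$ at least as much as its distance to any other point. So the region assigned to $c$ is star-shaped about $c$.

Dilating each region about its element shows that $V(r)=\operatorname{vol}\{d(\cdot,A)\le r\}$ satisfies $V(\theta r)\le\theta^mV(r)$ for $\theta\ge1$. If $\delta<r/4$, the volume in question is therefore at most
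$$V(r-2\delta)\Big[\Big(\frac{r+\delta}{r-2\delta}\Big)^m-1\Big]\le C\delta .$$
If $\delta\ge r/4$, the claim holds because the set lies in a fixed bounded region. ∎

The next lemma bounds the number of actions that can each be attacked at a point far from all the others. For $q=2$, its exponent is that of Dudley's [1974] approximation of convex bodies.

**Lemma B.2.** Suppose that $c_1,\dots,c_n\in\mathcal X$, $x_1,\dots,x_n\in\mathbb R^m$ and $r_1,\dots,r_n\ge\rho$ satisfy
$$\|x_i-c_i\|\le r_i,\qquad \|x_i-c_j\|>r_i+\omega\quad(j\ne i).$$
Then $n\le C_1\omega^{-(m-1)/q_*}$ for a constant $C_1$.

*Proof.* Put $a=\rho/2$. Slide $x_i$ along a ray from $c_i$ through it until $\|x_i-c_i\|=a$. It moves by at most $r_i-a$, so afterwards $\|x_i-c_j\|>a+\omega$ for $j\ne i$. Each midpoint $u_i=(x_i+c_i)/2$ is then at distance exactly $a/2$ from $\{c_1,\dots,c_n\}$.

For $\|w\|\le1$ and all $u$,
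$$\|w+u\|+\|w-u\|\le2+C\|u\|^{q_*}.\tag{4}$$
For $q=\infty$ this is the triangle inequality. For finite $q$ it follows from the standard inequality [Ball et al., 1994]
$$\tfrac12\big(\|w+u\|^{q_*}+\|w-u\|^{q_*}\big)\le\|w\|^{q_*}+\max\{1,q-1\}\|u\|^{q_*}.$$

For $i\ne j$, take $w=\frac12(x_i-c_i+x_j-c_j)$ and $u=u_i-u_j$. Then $\|w\|\le a$, $w+u=x_i-c_j$ and $w-u=x_j-c_i$. Rescaling (4) gives $2\omega<Ca^{1-q_*}\|u\|^{q_*}$.

The midpoints are thus $\delta$-separated with $\delta=c\omega^{1/q_*}\le1$. The balls of radius $\delta/3$ around them are disjoint. They lie in the set of Lemma B.1 with $r=a/2$, so $n\delta^m\le C\delta$. ∎

## C Proofs

### C.1 Proof of Lemma 2.3

Let $u_t=\sigma_{t-1}^2(x_t)/\lambda\le1$. The identity of Zhdanov and Kalnishkan [2013] states that
$$\sum_t\frac{(y_t-\mu_{t-1}(x_t))^2}{1+u_t}=\min_{g\in\mathcal H}\Big\{\sum_t(y_t-g(x_t))^2+\lambda\|g\|_{\mathcal H}^2\Big\}.$$
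Both sides equal $\lambda y^\top(K_T+\lambda I)^{-1}y$. Bound the minimum by taking $g=f$, and take expectations. The cross terms vanish, so
$$\tfrac12\mathbb E\,\mathrm{Err}\le\mathbb E\sum_t\frac{e_t^2}{1+u_t}\le\lambda B^2+R^2\,\mathbb E\sum_t\frac{u_t}{1+u_t}.$$
The last sum is at most $\sum_t\log(1+u_t)=\log\det(I+K_T/\lambda)\le2\gamma_T(\lambda)$. This proves the first claim.

For the second claim, we bound the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of any $K_T$ by the method of Birman and Solomjak [1967]. Fix $u\in(0,T]$. Starting from $\mathcal X$, split a dyadic cube of side $\ell$ that contains $n$ of the points whenever $n\ell^{2\nu}>u$. At level $j$, at most $\min\{2^{jm},(T/u)2^{-2\nu j}\}$ cubes are split. The final partition therefore has at most $C(T/u)^{m/(2s)}$ cubes.

If $\Pi_Qg=0$ for all these cubes, (3) gives $\sum_tg(x_t)^2\le Cu\|g\|_{\mathcal H}^2$. Such $g$ form a subspace of codimension at most $C(T/u)^{m/(2s)}$. The nonzero eigenvalues of the quadratic form $\sum_tg(x_t)^2$ on $\mathcal H$ are those of $K_T$. The min-max principle and $\lambda_1\le T$ now give $\lambda_i\le CTi^{-2s/m}$. Since $2s>m$,
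$$2\gamma_T(\lambda)\le\int_0^\infty\log\big(1+C(T/\lambda)x^{-2s/m}\big)\,dx\le C(T/\lambda)^{m/(2s)}.$$
The stated $\lambda$ yields $\Gamma_T\le CT^{m/(2\nu+2m)}$, as required. ∎

### C.2 Proof of Lemma 3.1

Put $\theta=1/(4R^2)$. For a fixed test, starting round $u$ and sign, the process
$$\exp\Big(\pm\theta\sum_{t=u}^va_tb_t\eta_t-\frac{\theta^2R^2}2\sum_{t=u}^va_t^2b_t^2\Big)$$
is a supermartingale in $v$. Apply Ville's inequality, a union bound over the $2KT$ choices, and $a_t^2\le a_t$. With probability at least $1-1/T$, every test and every interval satisfy
$$\Big|\sum_{t=u}^va_tb_t\eta_t\Big|\le\frac18\sum_{t=u}^va_tb_t^2+\Lambda.\tag{5}$$
This is the event $\mathcal E$.

The score $Z_v$ is the largest sum of the increments $a_t[b_t(\tau-y_t)-b_t^2/8]$ over a possibly empty interval ending at $v$. Under the hypothesis of (a), each such sum is at most $\Lambda$ by (5). This proves (a).

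For (b), $b_t>0$ implies $\tau-f(x_t)\ge b_t-e_t$. Hence $b_t(\tau-f(x_t))\ge(b_t^2-e_t^2)/2$ in every round. By (5),
$$\Lambda\ge Z_{v-1}\ge\sum_{t=u}^{v-1}a_t\Big(\frac{b_t^2}4-\frac{e_t^2}2\Big)-\Lambda .$$
Rearrange and add $a_vb_v^2\le4B^2$. ∎

### C.3 Proof of Theorem 3.2

The distances $d(c_{j+1},\{c_1,\dots,c_j\})$ are nonincreasing. If the first $j$ points are not a $\rho$-net, then the first $j+1$ have pairwise distances above $\rho$. So some $c_j$ with $j\le N_\rho$ is within $\rho$ of $x^\star$, and $f\ge\tau$ on $\mathcal B(c_j,\epsilon)$.

On $\mathcal E$, Lemma 3.1(a) shows that STAY never moves beyond this index. Summing Lemma 3.1(b) over the tests used gives $\sum_tb_t^2\le N_\rho\Lambda'+2\,\mathrm{Err}$. By (1) and Cauchy–Schwarz,
$$R_T^l\le\sum_t(b_t+e_t)\le\sqrt{TN_\rho\Lambda'}+3\sqrt{T\,\mathrm{Err}} .$$
The complement of $\mathcal E$ adds at most $2B$ in expectation. Jensen's inequality and Lemma 2.3 complete the proof. ∎

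### C.4 Proof of Proposition 3.3

We hide shallow dips in one half of the domain, in such a way that the learner cannot tell which half.

*Two priors.* Let $M=\lceil\log T\rceil$ and $u_i=(1-\cos(i\pi/M))/2$ for $0\le i\le M$. Lagrange interpolation gives weights $w_i$, of sign $(-1)^i$, such that
$$P(-M^{-2})=\sum_iw_iP(u_i)$$
for all polynomials $P$ of degree at most $M$. Taking $P=1$ gives $\sum_iw_i=1$. Taking $P(u)=\mathsf T_M(1-2u)$, with $\mathsf T_M$ the Chebyshev polynomial, gives
$$\sum_i|w_i|=\mathsf T_M(1+2M^{-2})\le\cosh2<4 .$$
Let $w_i^\pm$ be the positive and negative parts of $w_i$, and let $W=\sum_iw_i^+$. Define
$$\pi_0=\frac1W\sum_iw_i^+\delta_{u_i},\qquad \pi_1=\frac1W\Big(\delta_{-M^{-2}}+\sum_iw_i^-\delta_{u_i}\Big).$$
These probability measures on $[-1,1]$ share their first $M$ moments. The first is supported on $[0,1]$. The second gives mass at least $1/4$ to $-M^{-2}$.

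*Functions.* Fix an even integer $g\ge m/\epsilon$, and divide $\mathcal X$ into $g^m$ *blocks* of side $1/g$. Each has diameter at most $\epsilon$. Divide each block into $n^m$ cubes of side $h=1/(gn)$, where $n$ is the least integer with $h\le T^{-1/(2s+m)}$. Denote their centers by $z_i$.

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^m$, with $0\le\psi\le1$ and $\psi(0)=1$. For $\theta_i\in[-1,1]$, set
$$f_\theta(x)=\Delta\sum_i\theta_i\psi\big((x-z_i)/h\big),\qquad\Delta=c_0h^s .$$
The supports are disjoint, so $\|f_\theta\|_{H^j}\le C_j\Delta h^{-j}$ for integers $j\ge0$. Interpolation gives $\|f_\theta\|_{\mathcal H}\le C\Delta h^{-s}\le B$ for small $c_0$.

Split $\mathcal X$ into two halves along the first coordinate. Under $\mathbb P_a$, for $a\in\{1,2\}$, draw the coefficients independently, from $\pi_1$ in half $a$ and from $\pi_0$ in the other half. Then $f_\theta\ge0$ on a ball of radius $1/4\ge\epsilon+\rho$, so Assumption 2.2 holds.

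*Adversary.* Whenever the learner plays in a block, the adversary moves the action to the next center $z_i$ of that block in a fixed cyclic order. No center is sampled more than $n_0=\lceil T/n^m\rceil$ times. For small $c_0$, depending on $\epsilon$,
$$\Delta^2n_0\le c_0^2(g^m+1)\le R^2 .$$

*Indistinguishability.* Generate $n_0$ observations at every center in advance. The history is a function of this table and the learner's randomness. At center $i$, the normalized sample mean is a sufficient statistic, with law $\mathcal N(\beta\theta_i,1)$ for $\beta=\Delta\sqrt{n_0}/R\le1$.

Under a prior $\pi$, its density relative to $\mathcal N(0,1)$ is $\sum_j\mathbb E_\pi[(\beta\theta)^j]\,\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The densities for $\pi_0$ and $\pi_1$ thus have squared $L_2$ distance at most $\sum_{j>M}4/j!\le8/(M+1)!$. Summing over centers, the two laws of the history are within total variation
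$$h^{-m}\sqrt{8/(M+1)!}=o(1).$$

*Regret.* Let $T_a$ count the plays in half $a$. Then $\mathbb E_1T_1+\mathbb E_2T_2\ge T-o(T)$, so $\mathbb E_aT_a\ge T/3$ for some $a$.

By Hoeffding's inequality, with $\mathbb P_a$-probability $1-o(1)$, every block of half $a$ has at least $n^m/8$ negative coefficients. Each completed cycle in such a block costs at least $\Delta n^m/(8M^2)$. Incomplete cycles account for at most $h^{-m}=o(T)$ rounds. Hence
$$\mathbb E_aR_T^l\ge\frac{\Delta}{8M^2}\big(T/3-o(T)\big)\ge\frac{c_\epsilon T^{1-s/(2s+m)}}{\log^2T}.$$
Some fixed $\theta$ does at least as badly as this average, and $1-s/(2s+m)=\alpha_{\rm reg}$. ∎

### C.5 Proof of Theorem 3.4

Since $r_t\le\epsilon_\tau$, (2) and Lemma 3.1(a) show that $c^\star$ survives on $\mathcal E$. Put $v_t=\min\{1,Np_t\}$, with $v_t=1$ if $A_t$ is empty.

*Step 1: the weighted shortfalls are small.* Work on $\mathcal E$. Consider the interval of rounds in which $2^{j-1}<|A_t|\le2^j$. For each point that survives at its start, apply Lemma 3.1(b) to the rounds of the interval during which that point survives. The weights in round $t$ sum to $|A_t|v_t/N$, so adding these inequalities gives
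$$\sum_t\frac{|A_t|v_t}Nb_t^2\le2^j\Lambda'+2\sum_t\frac{|A_t|v_t}Ne_t^2 .$$
Thus $\sum_tv_tb_t^2\le2N\Lambda'+4\sum_te_t^2$ on the interval. There are $O(\log T)$ intervals, so
$$\sum_{t\le T}v_tb_t^2\le CN\log^2T+4\,\mathrm{Err}.\tag{6}$$

*Step 2: the factors $v_t$ are rarely small.* We use a counting argument from bandits with graph feedback [Alon et al., 2017]. Condition on the history before round $t$. Let $D(c)$ be the set $D_t$ that results if $c\in A_t$ is played, and note that $c\in D(c)$.

Join distinct $c,c'\in A_t$ by an edge if $c'\in D(c)$ or $c\in D(c')$. An independent set, together with the adversary's responses, satisfies the hypothesis of Lemma B.2. It therefore has at most $C_1N$ elements.

Suppose that $n$ vertices have $|D(c)|\le j$. They span at most $n(j-1)$ edges, so by Turán's theorem they contain an independent set of size at least $n/(2j)$. Hence $n\le2C_1Nj$, and the $i$th smallest value of $|D(c)|$ is at least $i/(2C_1N)$. It follows that
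$$\mathbb E\big[p_t^{-1}\mid\text{history}\big]=\sum_{c\in A_t}\frac1{|D(c)|}\le2C_1N(1+\log|\mathcal C|).$$
Since $v_t^{-1}\le1+(Np_t)^{-1}$, we obtain $\mathbb E\sum_tv_t^{-1}\le CT\log T$.

*Step 3: the regret.* By Cauchy–Schwarz, (6) and Lemma 2.3,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tb_t\Big]\le\Big(\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tv_tb_t^2\Big]\cdot\mathbb E\sum_tv_t^{-1}\Big)^{1/2}=\tilde O\big(\sqrt{T(N+\Gamma_T)}\big).$$
Applying (1) at threshold $\tau'$ gives
$$R_T^l\le2L\omega T+\sum_tb_t+\sqrt{T\,\mathrm{Err}}.\tag{7}$$
Finally, $T\omega=\sqrt{TN}=T^{\alpha(q_*)}$, and the complement of $\mathcal E$ adds at most $2B$. ∎

### C.6 Proof of Lemma 3.5

Fix a cell $S$. Let $\phi(x)$ list the monomials of degree less than $s$, in coordinates that map $S$ to the unit cube. By (3), some $\theta$ satisfies $|f-\theta^\top\phi|\le Ch^\nu$ on $S$. This polynomial is bounded by a constant, so $|\theta|\le C$.

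Given the $n$ earlier samples in $S$, put
$$V=I+\sum_i\phi(x_i)\phi(x_i)^\top,\qquad\hat\theta=V^{-1}\sum_i\phi(x_i)y_i .$$
Theorem 1 of Abbasi-Yadkori et al. [2011] states that, with probability at least $1-\zeta$, at all times,
$$\Big\|\sum_i\phi(x_i)\eta_i\Big\|_{V^{-1}}^2\le R^2\big(\log\det V+2\log(1/\zeta)\big).$$
Take $\zeta=h^m/T$ and a union bound over cells. The right side is then at most $C\log T$.

For the approximation errors, use $\|\sum_i\phi(x_i)z_i\|_{V^{-1}}\le|z|$, which holds for every $z\in\mathbb R^n$. Together these bounds give, for $x\in S$,
$$|\hat\theta^\top\phi(x)-f(x)|\le\tfrac12w_t(x):=C\Big[h^\nu+\big(\sqrt{\log T}+h^\nu\sqrt n\big)\|\phi(x)\|_{V^{-1}}\Big].$$
Set $\mathrm{ucb}_t=\hat\theta^\top\phi+w_t/2$ on $S$.

Each sample in $S$ multiplies $\det V$ by $1+\|\phi(x_t)\|_{V^{-1}}^2$, and $\phi$ is bounded. Hence $\sum_{t:\,x_t\in S}\|\phi(x_t)\|_{V^{-1}}^2\le C\log T$. Squaring $w_t$ and summing proves the lemma. ∎

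### C.7 Proof of Theorem 3.6

Work on the events of Lemmas 3.1 and 3.5. Their failure adds at most $4B$ to the expected regret. Since $r_t\le\epsilon_\tau+\omega$, (2) shows that $c^\star\in A_t$ for all $t$. Call a cell *live* at round $t$ if it meets $A_t$, and put $H=h^{1-m}$.

*Step 1: the live cells have small total charge.* We claim that at every round $t$, their charges sum to at most
$$G=C\Big(\sqrt{T(H+\mathrm{Err})}+Th^\nu+\omega^{-1}\Big)\log T .$$
This total charge is $\sum_{i\in I}b_i$, where $I$ is the set of rounds $i<t$ whose action $\tilde x_i$ lies in a cell that is live at $t$. For $i\in I$, we have $d(x_i,A_t)\le r_t+mh$.

Call a dyadic cube of side $\ell\ge h$ *inner* if it lies in $\mathcal B(c,r_t)$ for some $c\in A_t$. An inner cube has not been rejected before round $t$. If a cube is not inner, all its points satisfy $d(\cdot,A_t)>r_t-m\ell$.

First consider samples in inner cubes. A maximal inner cube of side $\ell<1$ has a parent that is not inner, so it lies in $\{|d(\cdot,A_t)-r_t|\le2m\ell\}$. By Lemma B.1 there are at most $C\ell^{1-m}$ such cubes. Over all sides there are at most $CH\log T$ maximal inner cubes, and they are disjoint. Summing Lemma 3.1(b) over them gives
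$$\sum_{i\in I:\ x_i\text{ in an inner cube}}b_i^2\le CH\log^2T+2\,\mathrm{Err}.\tag{8}$$

For each remaining $i\in I$, the cell of $x_i$ is not inner, so it lies in $\{|d(\cdot,A_t)-r_t|\le2mh\}$. By Lemma B.1 there are at most $CH$ such cells.

A round with $d(\tilde x_i,x_i)>r_i$ makes $r_{i+1}>r_i+\omega$. There are at most $C/\omega$ such rounds, and each contributes at most $2B$ to the charge.

In every other round, $\mathrm{ucb}_i(x_i)\ge\tau'$, and so $b_i\le w_i(x_i)+e_i$ by (1). Summing Lemma 3.5 over the $CH$ cells, these remaining rounds satisfy
$$\sum b_i^2\le C(H+Th^{2\nu})\log^2T+2\,\mathrm{Err}.\tag{9}$$
Applying Cauchy–Schwarz to (8) and (9) proves the claim.

*Step 2: all cells have small total charge.* Order the cells that are ever played by the round of their last play, latest first. The sets $A_t$ decrease, so at the last play of the $j$th cell at least $j$ cells are live. The chosen cell has the least charge among them, which is at most $G/j$. Its final charge is therefore at most $G/j+2B$. Hence
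$$\sum_{t\le T}b_t\le G\,(1+\log h^{-m})+2Bh^{-m}.$$

Our choice of $h$ gives
$$\sqrt{TH}\asymp Th^\nu\asymp h^{-(\nu+m-1)}\asymp T^{\alpha(\nu)}.$$
This also dominates $\omega^{-1}=h^{-\nu}$, and it dominates $h^{-m}$ because $\nu>1$. Inequality (7) and Lemma 2.3 finish the proof. ∎

### C.8 Proof of Proposition 3.7

We build a slab that is slightly too narrow for a safe ball, and widen it at one unknown location.

*The sharpest point of the ball.* There are a vector $v$ and a linear functional $\varphi$, with $\|v\|=\varphi(v)=1$, such that
$$1-\varphi(u)\ge c|u-v|^{q_*}\qquad\text{whenever }\|u\|\le1.\tag{10}$$

- For $q\le2$, take $v=(1,0,\dots,0)$ and $\varphi(u)=u_1$. Then $\sum_{i>1}|u_i|^q\le q(1-u_1)$, so $|u-v|^q\le\|u-v\|^q\le(2^{q-1}+q)(1-u_1)$.
- For $2<q<\infty$, take $v=m^{-1/q}\mathbf 1$ and $\varphi(u)=\langle u,v\rangle/|v|^2$. Then $|u|\le|v|$, so $|u-v|^2\le2|v|^2(1-\varphi(u))$.
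- For $q=\infty$, take $v=\mathbf 1$ and $\varphi(u)=\frac1m\sum_iu_i$. Then $1-\varphi(u)=\|u-v\|_1/m$.

*Functions.* Translate the domain to $[-\frac12,\frac12]^m$. Put
$$r=\tfrac18,\qquad\bar\nu=\max\{\nu,q_*\},\qquad h=T^{-1/(2\bar\nu+m-1)},\qquad\Delta=c_0h^{\bar\nu}.$$
Fix smooth functions $\chi,\psi$ with values in $[0,1]$. The function $\chi$ equals $1$ on $[-2r,2r]^m$ and vanishes outside $[-3r,3r]^m$. The function $\psi$ equals $1$ for $|x|\le1$ and vanishes for $|x|\ge2$.

Choose $J\ge ch^{1-m}$ points $c_j\in\ker\varphi\cap[-r,r]^m$ at Euclidean distance at least $5h$ from each other. Define
$$f_0=-\Delta+A\chi\,(r^2-\varphi^2),\qquad\psi_j(x)=\sum_\pm\psi\Big(\frac{x-c_j\pm rv}h\Big),\qquad f_j=f_0+\Delta\psi_j .$$
Here the constant $A>0$ is chosen so that $\|A\chi(r^2-\varphi^2)\|_{\mathcal H}\le B/2$. For large $T$, all $2J$ bumps have disjoint supports. For small $c_0$,
$$\|f_j\|_{\mathcal H}\le B/2+C\Delta h^{-\nu}\le B.$$

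We check that $f_j\ge0$ on $\mathcal B(c_j,r)$. Write $x=c_j+ru$ with $\|u\|\le1$, and assume $\varphi(u)\ge0$ by symmetry. Then $\chi(x)=1$, and (10) gives
$$A\big(r^2-\varphi(x)^2\big)\ge cAr^2|u-v|^{q_*}.$$
If $r|u-v|>h$, this is at least $\Delta$ for small $c_0$. Otherwise $\psi_j(x)=1$. In both cases $f_j(x)\ge0$, so Assumption 2.1 holds with $\epsilon=r$.

*Adversary.* If $\tilde x_t\in[-3r,3r]^m$ and $|\varphi(\tilde x_t)|<r$, the adversary moves the action along $\pm v$ to the nearer of the hyperplanes $\varphi=\pm r$. This move has length at most $r$ and stays in the domain. All other actions are left unchanged. In every round, $f_0(x_t)\le-\Delta$.

*Regret.* Let $n_j$ count the rounds with $\psi_j(x_t)>0$. Under $f_j$, we have $R_T^l\ge\Delta(T-n_j)$. We finish with the usual change of measure, as in Scarlett et al. [2017].

Let $\mathbb P_j$ be the law of the history under $f_j$. Some $j\ge1$ has $\mathbb E_0n_j\le T/J$. The adversary is the same for all the functions, so for small $c_0$,
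$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\Delta^2T}{2R^2J}\le Cc_0^2\le\frac18 .$$
Pinsker's inequality gives $\mathbb E_jn_j\le T/J+T/4\le T/2$ for large $T$. Therefore
$$\mathbb E_jR_T^l\ge\Delta T/2=cT^{\alpha(\bar\nu)}.\qquad∎$$
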